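# Sharp Rates of Strong Convergence for an Inertial Krasnosel'skiĭ–Mann and Ishikawa-Type Scheme under Error Bounds in Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the inertial Krasnosel'skiĭ–Mann and Ishikawa-type scheme of Ungchittrakool and Artsawang converges in norm for nonexpansive mappings that satisfy an error bound with a concave modulus $\omega$. In every uniformly smooth Banach space $X$, suitable parameters give the error $O(\Phi_X(1/N+\omega(1/N)))$ after $N$ steps, where $\Phi_X$ is essentially the inverse of the modulus of convexity of $X^*$. In every such space of dimension at least two, mappings of a plane show that no admissible parameters improve this worst-case order for the exact scheme started at the origin. We also characterize uniform smoothness by the uniform convergence of Halpern's iteration on nonexpansive retractions. In $L^p(0,1)$, $1<p<\infty$, we prove that no deterministic algorithm achieves a better order, even for mappings defined on the whole space. Under a Hölder error bound of exponent $\gamma$, the optimal order there is $N^{-\gamma\min\{1/2,\,1-1/p\}}$.

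2020 *Mathematics Subject Classification.* 47H09, 47J26, 46B20, 65Y20.

*Key words and phrases.* Krasnosel'skiĭ–Mann algorithm; Ishikawa iteration; sunny nonexpansive retraction; error bound; uniform smoothness; oracle complexity.

## 1. Introduction

Throughout, $\mathbb N=\{1,2,\dots\}$, $I$ is the identity, and $X$ is a real Banach space of dimension at least two with dual $X^*$. The space is *smooth* if each $x\neq0$ has exactly one functional $j(x)\in X^*$ with $\|j(x)\|=1$ and $\langle x,j(x)\rangle=\|x\|$. It is *uniformly smooth* exactly when $X^*$ is uniformly convex. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

Let $E$ be a closed subspace of $X$, and let $T:E\to E$ have fixed point set $F(T)$.

(i) $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in E$.

(ii) $T$ is a *retraction* if $T\circ T=T$.

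(iii) $T$ satisfies the *error bound* with modulus $\omega$ at $x$ if
$$\operatorname{dist}(Tx,F(T))\le\omega(\|x-Tx\|).\tag{1.1}$$

For nonexpansive $T$, the customary error bound, which has $\operatorname{dist}(x,F(T))$ on the left, implies (1.1). Retractions correspond to $\omega=0$.

**Sunny Fixed Point Problem.** For smooth $X$, find $\hat x\in F(T)$ such that
$$\langle \hat x,j(y-\hat x)\rangle\ge0,\qquad\forall y\in F(T)\setminus\{\hat x\}.\tag{1.2}$$
Adding the inequalities for two solutions shows that there is at most one. We call it the *sunny fixed point*. In a Hilbert space it is $P_{F(T)}(0)$, the fixed point of least norm.

Halpern [2] approximated this point in Hilbert spaces by $u_{k+1}=\rho_kTu_k$ with $\rho_k\to1$. The work of Bruck [3] and Reich [4] identified (1.2) as the corresponding problem in uniformly smooth spaces, and Shioji and Takahashi [5] proved strong convergence there for the standard parameters. Boţ, Csetnek and Meier [6] inserted the same Tikhonov factor $\rho_k$ into the Krasnosel'skiĭ–Mann iteration. Ungchittrakool and Artsawang [1] then added inertia and an Ishikawa-type step. They proved strong convergence in Hilbert spaces, without a rate, and reported smaller reconstruction errors in experiments. This raises the question of how fast their scheme converges in norm, and whether its extra steps can change the order of convergence.

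Most quantitative results concern other quantities. Sabach and Shtern [7] obtained $\|u_k-Tu_k\|=O(1/k)$, and the optimal residual in Hilbert spaces is known exactly [8, 9]. Kohlenbach and Sipoş [10] gave a rate of metastability for Reich's theorem in spaces that are both uniformly smooth and uniformly convex. A rate in norm needs a further hypothesis; see [14] for the obstruction in convex minimization. Error bounds give such rates for Fejér monotone methods [11], but those methods do not in general select $\hat x$.

The closest results we know are Euclidean upper bounds. Barros, Guigues, Behling and Santos [12] proved the rate $k^{-\gamma/(4-2\gamma)}$ for Halpern's iteration with projection-type operators, under a $\gamma$-Hölder regularity condition on the underlying sets. Chen, Shi, Jiang and Wang [13] treated solution selection in convex minimization under Hölder growth.

To state our results, define for $\|e\|=1$ and $d\ge0$
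$$S(e,d):=\{f\in X^*:\|f\|\le1,\ f(e)\ge1-d\},\qquad \Phi_X(d):=\sup_{\|e\|=1}\operatorname{diam}S(e,d),$$
and put
$$D_N:=\min\{1,\max\{1/N,\ \omega(1/N)\}\},\qquad \sigma_p:=\min\{1/2,\ 1-1/p\}.$$
After rescaling, we may suppose that $F(T)$ meets the closed unit ball. We prove the following.

1. In every uniformly smooth space, under (1.1) and with suitable parameters, the scheme of [1] satisfies $\|u_N-\hat x\|\le C\,\Phi_X(D_N)$. The constant is independent of the space (Theorem 3.1).
2. In every smooth space, for every $\omega$ and $N$, some mapping of a plane forces the error $c\,\Phi_X(D_N)$ on the exact scheme started at the origin. This covers all parameters admitted in [1] (Theorem 3.2). It leads to a characterization of uniform smoothness (Corollary 3.1).
3. In $L^p(0,1)$, $1<p<\infty$, every deterministic algorithm using $N$ evaluations has worst-case error at least $cD_N^{\sigma_p}$ over mappings of the whole space (Theorem 4.1). This matches the first result.

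The main difficulty in the third result is that, for $p\ne2$, a nonexpansive mapping given on a subset of $L^p$ need not extend to the whole space. We construct the mappings globally from the shifting operation of Erdős, Ko and Rado [15]. The adversary argument follows the resisting oracle method of Nemirovsky and Yudin [16].

Section 2 contains the auxiliary facts. Section 3 analyzes the scheme, and Section 4 treats arbitrary deterministic algorithms. Section 5 gives applications to inclusions, and Section 6 concludes.

## 2. Preliminaries

We use two known results on retractions.

**Lemma 2.1** ([3, 4]). *Let $E$ be uniformly smooth, and let $T:E\to E$ be nonexpansive with $F(T)\ne\emptyset$. There is a nonexpansive retraction $Q$ of $E$ onto $F(T)$ such that*
$$\langle x-Qx,\,j(y-Qx)\rangle\le0,\qquad\forall x\in E,\ y\in F(T)\setminus\{Qx\}.\tag{2.1}$$
*In particular, $Q(0)$ solves (1.2).*

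**Lemma 2.2** ([17]). *Every nonempty closed convex subset of a two-dimensional normed space is the range of a nonexpansive retraction of that space.*

**Lemma 2.3.** *The function $\Phi_X$ is nondecreasing and has the following properties.*

(1) *$\Phi_X(Cd)\le C\Phi_X(d)$ for $C\ge1$, and $\Phi_X(d)\ge\sqrt d$ for $0\le d\le1$.*

(2) *$X$ is uniformly smooth if and only if $\Phi_X(d)\to0$ as $d\downarrow0$.*

(3) *$\Phi_{L^p}(d)\le C_p\,d^{\sigma_p}$ for $1<p<\infty$. In Hilbert spaces, $\Phi_X(d)\le\sqrt{8d}$.*

*Proof.* Let $f_0\in S(e,0)$. The map $f\mapsto f_0+(f-f_0)/C$ sends $S(e,Cd)$ into $S(e,d)$, which proves the first inequality.

Let $\delta_*$ be the modulus of convexity of $X^*$. If two elements of $S(e,d)$ are at distance $\epsilon$, then $\delta_*(\epsilon)\le d$. Conversely, if $\delta_*(\epsilon)<d/2$, there are $f,g$ in the dual unit ball with $\|f-g\|\ge\epsilon$ and $\|f+g\|>2-d$. They lie in a common $S(e,d)$, so $\Phi_X(d)\ge\epsilon$. This proves (2).

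The remaining claims follow from these two implications and classical estimates [18, Section 1.e]. Namely, $\delta_*(\epsilon)\le1-\sqrt{1-\epsilon^2/4}\le\epsilon^2/4$, the first inequality being an equality in Hilbert spaces, and $\delta_*(\epsilon)\ge c_p\epsilon^{1/\sigma_p}$ when $X=L^p$. □

**Lemma 2.4.** *If $X$ is smooth and $b,c\ne0$, then*
$$\min\{\|b\|,\ \|j(b)-j(c)\|\}\le\Phi_X(\|b-c\|).$$

*Proof.* Put $f=j(b)$, $g=j(c)$, $\eta=\|f-g\|$ and $d=\|b-c\|$. Then
$$\eta d\ge(f-g)(b-c)=(\|b\|-g(b))+(\|c\|-f(c))\ge\|b\|-g(b).$$
Thus $f,g\in S(b/\|b\|,\eta d/\|b\|)$. Lemma 2.3(1) gives $\eta\le\max\{1,\eta/\|b\|\}\Phi_X(d)$, which is the claim. □

Concavity of $\omega$ shows that $kD_k$ is nondecreasing in $k$. Both lower bounds will use the number
$$\lambda:=\frac1{ND_N}\in[1/N,1].$$
If $\lambda<1$, then $D_N\le\omega(1/N)$, and hence
$$\min\{r/\lambda,\ D_N\}=D_N\min\{Nr,1\}\le\omega(r),\qquad\forall r\ge0.\tag{2.2}$$

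## 3. Main Results

We study the following scheme from [1].

**Algorithm 3.1.**

**Initialization:** Take $u_0,u_1\in E$, parameters $\theta_k\ge0$ and $s_k,t_k,\rho_k\in[0,1]$, and errors $\varepsilon_k\in E$.

**Iterative Steps:** For $k\in\mathbb N$, compute:

**Step 1.** $w_k:=u_k+\theta_k(u_k-u_{k-1})$.

**Step 2.** $v_k:=(1-s_k)w_k+s_kTw_k$ and $z_k:=\rho_kv_k$.

**Step 3.** $u_{k+1}:=(1-t_k)z_k+t_kTz_k+\varepsilon_k$.

The upper bound uses the following conditions.

**Assumption 1.** *We have $\rho_k=k/(k+2)$, and there is $B\ge1$ such that $\|u_1\|\le B$ and, for all $k\in\mathbb N$:*

(1) $s_k+t_k-2s_kt_k\ge1/B$;

(2) $|s_{k+1}-s_k|+|t_{k+1}-t_k|\le B/k^2$;

(3) $\theta_k\|u_k-u_{k-1}\|+\|\varepsilon_k\|\le B/k^2$.

**Remark 3.1.** The sequences $s_k,t_k,\theta_k$ in the experiments of [1] satisfy (1)–(3); only $\rho_k$ is chosen differently here. Halpern's iteration is the case $s_k=1$, $t_k=\theta_k=0$, $\varepsilon_k=0$.

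The first lemma adapts the residual argument of [7].

**Lemma 3.1.** *Let $T:E\to E$ be nonexpansive with a fixed point in the closed unit ball, and let Assumption 1 hold. Then $\|z_k\|\le5B$ and $\|z_k-Tz_k\|\le C_0/k$, where $C_0$ depends only on $B$.*

*Proof.* Take $y\in F(T)$ with $\|y\|\le1$. Since $\|z_k-y\|\le\max\{\|w_k-y\|,1\}$, we have
$$\max\{\|u_{k+1}-y\|,1\}\le\max\{\|u_k-y\|,1\}+B/k^2.$$
Hence $u_k,w_k,v_k,z_k$ and their images under $T$ lie within $4B$ of $y$. All implied constants below depend only on $B$.

Write $T^{[s]}=(1-s)I+sT$ and $W_kx=T^{[t_k]}(\rho_kT^{[s_k]}x)$. The map $W_k$ is $\rho_k$-Lipschitz, and
$$\|u_{k+1}-W_ku_k\|=O(k^{-2}),\qquad\|W_{k+1}u_k-W_ku_k\|=O(k^{-2}).$$
Thus $a_k:=\|u_{k+1}-u_k\|$ satisfies $a_{k+1}\le\rho_{k+1}a_k+O(k^{-2})$, that is,
$$(k+2)(k+3)a_{k+1}\le(k+1)(k+2)a_k+O(1).$$
So $a_k=O(1/k)$, and consequently $\|u_k-T^{[t_k]}T^{[s_k]}u_k\|=O(1/k)$.

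For any $x$, nonexpansiveness gives
$$\|T^{[t]}T^{[s]}x-Tx\|\le\big((1-t)(1-s)+ts\big)\|x-Tx\|.$$
Therefore $(s+t-2st)\|x-Tx\|\le\|x-T^{[t]}T^{[s]}x\|$, and condition (1) yields $\|u_k-Tu_k\|=O(1/k)$. It follows that $\|z_k-u_k\|=O(1/k)$, and then that $\|z_k-Tz_k\|=O(1/k)$. □

**Theorem 3.1.** *Let $E$ be a closed subspace of a uniformly smooth space $X$. Let $T:E\to E$ be nonexpansive with a fixed point in the closed unit ball, and suppose that (1.1) holds for $\|x\|\le5B$. Under Assumption 1,*
$$\|u_k-\hat x\|\le C\,\Phi_X(D_k),\qquad\forall k\in\mathbb N,$$
*where $C$ depends only on $B$.*

*Proof.* The point $\hat x$ exists by Lemma 2.1. For $y\in F(T)$, (1.2) gives $\|y-\hat x\|\le\|y\|$, so $\|\hat x\|\le2$.

Put $e_k=\|u_k-\hat x\|$ and $\phi_k=\Phi_X(D_k)$. By Lemma 2.3(1),
$$\phi_k\ge D_k\ge\frac1k,\qquad\phi_{k+1}\ge\frac{k}{k+1}\phi_k.\tag{3.1}$$
Lemma 3.1, (1.1) and concavity of $\omega$ provide $y_k\in F(T)$ with $\|z_k-y_k\|\le C_1D_k$, where $C_1\ge1$ depends only on $B$.

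Set $b=z_k-\hat x$ and $c=y_k-\hat x$, and suppose that $\|b\|>C_1\phi_k$. Then $c\neq0$, and Lemma 2.4 gives $\|j(b)-j(c)\|\le C_1\phi_k$. Since $\langle\hat x,j(c)\rangle\ge0$,
$$\|b\|=\rho_k\langle v_k-\hat x,j(b)\rangle-(1-\rho_k)\langle\hat x,j(b)\rangle\le\rho_k\|w_k-\hat x\|+\frac{4C_1\phi_k}{k+2}.$$
In either case, therefore,
$$e_{k+1}\le\max\Big\{C_1\phi_k,\ \frac{ke_k+4C_1\phi_k}{k+2}\Big\}+\frac B{k^2}.$$

Take $C=8C_1+6B$. Then $e_1\le B+2\le C\phi_1$. Suppose that $e_k\le C\phi_k$. Using $B/k^2\le3B\phi_k/(k+2)$ and (3.1), we obtain
$$e_{k+1}\le C\phi_k\max\Big\{\frac12,\frac{k+1/2}{k+2}\Big\}\le\frac{k}{k+1}C\phi_k\le C\phi_{k+1}.$$
The claim follows by induction. □

For the converse we allow much more general parameters. They may even be chosen with full knowledge of $T$.

**Assumption 2.** *Constants $\theta\in[0,1)$ and $k_0\in\mathbb N$ are fixed. We have $u_0=u_1=0$, $\varepsilon_k=0$ and $0\le\theta_k\le\theta$ for all $k$, and $s_k\ge\sqrt\theta$ for $k\ge k_0$.*

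In [1] one has $\theta_k\le\theta<1$ and $s_k\to1$, so every parameter choice admitted there is covered.

**Lemma 3.2.** *Let $N\in\mathbb N$, and let $b$ be a linear functional on $E$ such that*
$$0\le b(Tx)\le\max\{b(x),1\}+1/N,\qquad\forall x\in E.\tag{3.2}$$
*Under Assumption 2, $b(u_k)\le M_1$ for $k\le N$, where $M_1\ge1$ depends only on $\theta$ and $k_0$.*

*Proof.* Write $b_k=b(u_k)$ and $\beta=b(w_k)=b_k+\theta_k(b_k-b_{k-1})$. Applying (3.2) in Steps 2 and 3 gives
$$-(1-s_k)\max\{-\beta,0\}\le b_{k+1}\le\max\{\beta,1\}+2/N.\tag{3.3}$$
In particular, $|b_0|,\dots,|b_{k_0}|$ are bounded in terms of $k_0$. Choose $M_0=M_0(\theta,k_0)\ge1$ exceeding this bound and so large that
$$b_{k-1}\le M,\quad b_k\le M,\quad b_k-\theta b_{k-1}\le(1-\theta)M,\quad1-\theta b_k\le(1-\theta)M\tag{3.4}$$
hold for $k=k_0$ and $M=M_0$. If $\theta>0$, also require $(\sqrt\theta-\theta)M_0\ge1$.

Suppose that (3.4) holds for some $k\ge k_0$ and $M\ge M_0$. We verify it for $k+1$ and $M'=M+2/((1-\theta)N)$.

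The number $\beta-\theta b_k$ lies between $(1-\theta)b_k$ and $b_k-\theta b_{k-1}$. Hence $\max\{\beta,1\}-\theta b_k\le(1-\theta)M$. By (3.3), $b_{k+1}-\theta b_k\le(1-\theta)M'$, and so $b_{k+1}\le M'$. Next,
$$-\theta\beta=(1+\theta_k)(-\theta b_k)+\theta\theta_kb_{k-1}\le(1+\theta)(1-\theta)M+\theta^2M=M.$$
For $\theta>0$, (3.3) now gives
$$1-\theta b_{k+1}\le1+(1-\sqrt\theta)M\le(1-\theta)M.$$
For $\theta=0$, the last inequality of (3.4) is trivial. Thus $M_1=M_0+2/(1-\theta)$ works. □

**Lemma 3.3.** *Let $X$ be smooth and $0<d\le1/144$. There are unit vectors $e,e'$ and a vector $h$ in a common two-dimensional subspace such that, with $g=j(e')$ and $\delta=g(h)$,*
$$\|h\|\le\tfrac12,\quad\langle h,j(e)\rangle=0,\quad\delta\ge\tfrac1{32}\Phi_X(d),\quad g(e)\ge1-d,\quad\delta\|e-e'\|\le d.$$

*Proof.* Choose $e$ with $\operatorname{diam}S(e,d)>\frac23\Phi_X(d)$, and put $f=j(e)$. There are $g_0\in S(e,d)$ and $y$ with $\|y\|\le1$ such that $(g_0-f)(y)\ge\frac13\Phi_X(d)$.

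Let $h=(y-f(y)e)/4$. Then $\|h\|\le1/2$ and $f(h)=0$. Since $d\le\sqrt d/12\le\Phi_X(d)/12$,
$$\delta_0:=g_0(h)\ge\tfrac14\big(\tfrac13\Phi_X(d)-d\big)\ge\tfrac1{16}\Phi_X(d).$$

The function $n(\tau)=\|e+\tau h\|$ is convex and continuously differentiable, and $n\ge n(0)=1$. At $\tau_0=2d/\delta_0$,
$$\tau_0n'(\tau_0)\ge n(\tau_0)-1\ge g_0(e+\tau_0h)-1\ge d.$$
Hence $\tau n'(\tau)=d$ for some $\tau\in(0,\tau_0]$. Put $e'=(e+\tau h)/n(\tau)$. Then
$$\delta=n'(\tau)=d/\tau\ge\delta_0/2,\qquad g(e)=n(\tau)-\tau\delta\ge1-d,\qquad\|e-e'\|\le2\tau\|h\|\le\tau.$$
These give the remaining assertions. □

**Theorem 3.2.** *Let $X$ be smooth, let $\omega$ be a modulus, and fix $\theta\in[0,1)$ and $k_0,N\in\mathbb N$. There is a nonexpansive self-mapping $T$ of a two-dimensional subspace of $X$ that satisfies (1.1) everywhere and has a sunny fixed point $\hat x$ in the unit ball, such that every run of Algorithm 3.1 obeying Assumption 2 has*
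$$\|u_k-\hat x\|\ge c\,\Phi_X(D_N),\qquad1\le k\le N.$$
*Here $c>0$ depends only on $\theta$ and $k_0$. If $\omega=0$, then $T$ is the restriction of a nonexpansive retraction of all of $X$ onto the segment $F(T)$.*

*Proof.* Let $c_0=\min\{1/144,1/(2M_1)\}$, with $M_1$ from Lemma 3.2. Apply Lemma 3.3 with $d=c_0D_N$, and let $E$ be the resulting plane. Define
$$\hat x=-h,\qquad F=\hat x+[0,\delta]e,\qquad\Delta=\hat x+\delta\operatorname{conv}\{0,e,e'\},$$
$$Rx=\hat x+\min\{\|x-\hat x\|,\delta\}\,e.$$
The map $R$ is a nonexpansive retraction of $X$ onto $F$. The smooth plane $E$ is uniformly smooth, so Lemmas 2.2 and 2.1 give a nonexpansive retraction $Q:E\to\Delta$ satisfying (2.1). With $\lambda=1/(ND_N)$, set
$$T=R\quad\text{if }\lambda=1,\qquad T=((1-\lambda)I+\lambda R)\circ Q\quad\text{if }\lambda<1.$$

The map $T$ is nonexpansive, its range lies in $\Delta$, and $F(T)=F$. Since $\langle\hat x,j(e)\rangle=0$, the point $\hat x$ solves (1.2).

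For $\lambda=1$, the error bound is trivial. For $\lambda<1$ and $y=Tx\in\Delta$, we have
$$\|y-Ry\|=\|y-Ty\|/\lambda\le\|x-Tx\|/\lambda.$$
Moreover, every point of $\Delta$ is within $\delta\|e-e'\|\le D_N$ of $F$. Thus (2.2) proves (1.1).

Consider $\ell(x):=-g(x)=\delta-g(x-\hat x)$, which is nonnegative on $\Delta$. Since $g(e)\ge1-d$,
$$\ell(Rx)\le\delta-\min\{\|x-\hat x\|,\delta\}+d\delta\le\max\{\ell(x),0\}+d\delta.$$
Write $Qx=\hat x+\alpha e+\alpha'e'$ with $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le\delta$. If $\alpha+\alpha'=\delta$, then $\ell(Qx)\le d\delta$. Otherwise $Qx+\epsilon e'\in\Delta$ for small $\epsilon>0$, and (2.1) gives $g(x-Qx)\le0$, that is, $\ell(Qx)\le\ell(x)$. For both definitions of $T$ we conclude that
$$0\le\ell(Tx)\le\max\{\ell(x),d\delta\}+\lambda d\delta.$$

As $d\le c_0$ and $\lambda d=c_0/N$, the functional $b=\ell/(c_0\delta)$ satisfies (3.2). Lemma 3.2 gives $\ell(u_k)\le\delta/2$ for $k\le N$. Hence
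$$\|u_k-\hat x\|\ge\delta-\ell(u_k)\ge\frac{\Phi_X(c_0D_N)}{64}\ge\frac{c_0}{64}\Phi_X(D_N).\qquad\square$$

The nonsmooth case of the next proof is in the spirit of an example of Kohlberg and Neyman [19].

**Corollary 3.1.** *A Banach space $X$ is uniformly smooth if and only if the iterates*
$$u_1=0,\qquad u_{k+1}=\tfrac{k}{k+2}Tu_k$$
*converge in norm, uniformly over all nonexpansive retractions $T:X\to X$ whose range meets the closed unit ball.*

*Proof.* If $X$ is uniformly smooth, apply Theorem 3.1 with $\omega=0$.

Suppose that $X$ is smooth but not uniformly smooth, so that $\inf_{d>0}\Phi_X(d)>0$. For the retraction of Theorem 3.2, the iterates stay in a uniformly smooth plane and converge to $\hat x$ by Theorem 3.1. Yet $\|u_N-\hat x\|\ge c\inf_{d>0}\Phi_X(d)$, and $N$ is arbitrary.

Finally, suppose that a unit vector $e$ has distinct norming functionals $f,g$. Choose $h$ with $\|h\|\le1$, $f(h)=0$ and $\delta:=g(h)>0$. For $\epsilon>0$, the map
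$$Tx=-h+\min\{g(x+h),\,f(x+h)+\epsilon\}\,e$$
is a nonexpansive retraction onto $-h+\mathbb Re$. Writing $Tu_k=-h+a_ke$ and $\rho_k=k/(k+2)$, we have
$$a_1=\min\{\delta,\epsilon\},\qquad a_{k+1}=\rho_ka_k+\min\{(1-\rho_k)\delta,\epsilon\}.$$
Thus $a_k\to\delta$, whereas $0\le a_k\le k\epsilon$. Applying $f$ gives $\|u_N-\lim_k u_k\|\ge\delta-N\epsilon$. Letting $\epsilon\downarrow0$ shows that convergence is not uniform. □

## 4. Optimality among Deterministic Algorithms in $L^p$

A *deterministic algorithm with $N$ evaluations* chooses $x_1$, then chooses each $x_{k+1}$ as an arbitrary function of $Tx_1,\dots,Tx_k$, and returns $x_{N+1}$. It may know $p$, $\omega$ and $N$. No linearity or continuity is required.

We begin with a contraction property familiar from isotonic regression [20].

**Lemma 4.1.** *Let $V$ be a finite set with positive masses $m$. Let $C\subseteq\mathbb R^V$ be a nonempty set defined by finitely many inequalities of the form $y(v)-y(v')\le c$, and let $P$ be the projection onto $C$ in $L^2(m)$. For $1<r<\infty$, $y\in\mathbb R^V$ and $z\in C$,*
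$$\int(y-Py)\,|Py-z|^{r-1}\operatorname{sgn}(Py-z)\,dm\ge0.\tag{4.1}$$
*Moreover, $P$ is nonexpansive in $L^r(m)$ for $1<r\le\infty$.*

*Proof.* The vector $m\cdot(y-Py)$ is a nonnegative combination of the vectors $\mathbf 1_v-\mathbf 1_{v'}$ belonging to constraints active at $Py$. For such a constraint, $(Py-z)(v)\ge(Py-z)(v')$. This proves (4.1).

Add (4.1) for the pairs $(y,Py')$ and $(y',Py)$, and apply Hölder's inequality, to obtain nonexpansiveness. The case $r=\infty$ follows by a limit. □

**The construction.** Fix $p\in(1,\infty)$, $\omega$ and $N$. Put
$$n=2N,\qquad K=1/D_N\in[1,N],\qquad\lambda=K/N,\qquad M=\lambda(n+1)\in[2K,3K].$$
Let $\nu=1$ if $p\le2$ and $\nu=K$ if $p>2$, and set
$$\pi=\frac{\nu}{N+\nu},\qquad a=\frac{\nu}{K+\nu},\qquad\ell=\frac{a^{-1/p}}M.$$
Let $\mu$ be the law of a random subset of $[n]=\{1,\dots,n\}$ that contains each element independently with probability $\pi$. We write $A+i$ for $A\cup\{i\}$, always with $i\notin A$. *Coordinate $i$* records whether $i\in A$.

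Let $V$ consist of two copies of $2^{[n]}$, with masses $a\mu$ and $(1-a)\mu$. A vector in $\mathbb R^V$ is a pair $y=(f,g)$ of functions on $2^{[n]}$, and
$$\|y\|^p=a\,\mathbb E_\mu|f|^p+(1-a)\,\mathbb E_\mu|g|^p.$$
The parameters satisfy
$$(1-a)\mu(A+i)=\lambda a\mu(A).\tag{4.2}$$

For $\eta\ge0$ and $0\le k\le n$, define $C_k\subseteq\mathbb R^V$ by
$$f(A)\le g(A)+\ell\quad\text{for all }A,$$
$$f(A)\le f(A+i)+\eta,\qquad g(A)\le g(A+i)+\eta\qquad(i\le k).\tag{4.3}$$
Let $G$ consist of those elements of $C_n$ that also satisfy
$$f(A)\le g(A+i)+i\eta\qquad(i\le n).\tag{4.4}$$
Note that $0\in G$. Let $P_k$ be the $L^2$ projection onto $C_k$.

The *shift* $S_i$ replaces, for every $A\not\ni i$, the pair $(f(A),g(A+i))$ by
$$\big(\min\{f(A),\,g(A+i)+i\eta\},\ \max\{f(A)-i\eta,\,g(A+i)\}\big),$$
and leaves all other values unchanged. Writing $(f^*,g^*)=S_k\cdots S_1(f,g)$, define
$$U_k(f,g)=((1-\lambda)f+\lambda f^*,\ g^*),\qquad T_k=U_k\circ P_k.$$
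The maps $P_k$ and $T_k$ act separately, and by the same rule, on each section of $V$ obtained by fixing coordinates $k+1,\dots,n$.

**Lemma 4.2.** *The map $T_n$ is nonexpansive, and $F(T_n)=G$. Let $S=S_n\cdots S_1$. For $y'=T_ny$, both $Sy'$ and $y'-(\ell,0)$ belong to $G$, and*
$$\|y'-Sy'\|\le\|y-y'\|/\lambda,\qquad\|(\ell,0)\|\le D_N.\tag{4.5}$$
*If $\lambda=1$, then $T_n$ is a retraction.*

*Proof.* Sorting two numbers is nonexpansive in every $\ell^r$ norm, and $S_i$ sorts pairs up to a translation. By (4.2), paired points have equal mass once the masses of the first copy are multiplied by $\lambda$. Hence $S$ is nonexpansive for the modified masses. Denote differences between two inputs by $\partial$. Convexity gives
$$\begin{aligned}\|\partial U_n\|^p&\le(1-\lambda)a\,\mathbb E|\partial f|^p+\lambda a\,\mathbb E|\partial f^*|^p+(1-a)\,\mathbb E|\partial g^*|^p\\&\le a\,\mathbb E|\partial f|^p+(1-a)\,\mathbb E|\partial g|^p.\end{aligned}$$
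Together with Lemma 4.1, this shows that $T_n$ is nonexpansive.

Each $S_i$ preserves $C_n$. Indeed, it lowers $f$ only on sets not containing $i$, and raises $g$ only on sets containing $i$. This preserves $f\le g+\ell$ and (4.3) in direction $i$. It preserves (4.3) in the other directions because the operation on pairs is monotone and commutes with adding a common constant.

The map $U_n$ also preserves $C_n$, since its first component is a convex combination of $f$ and $f^*$ and is at most $f\le g^*+\ell$. Thus $y'\in C_n$.

After $S_i$ is applied, (4.4) holds for that $i$. Later shifts preserve it, because they only lower $f$ and raise $g$. Hence $S(C_n)\subseteq G$, which also settles the case $\lambda=1$. For $(f,g)\in C_n$ we have $f(A)-\ell\le g(A)\le g(A+i)+\eta$, so $(f-\ell,g)\in G$.

Finally,
$$\lambda\|y'-Sy'\|\le\|y'-U_ny'\|=\|T_ny-T_ny'\|\le\|y-y'\|,$$
and $\|(\ell,0)\|=1/M\le D_N$. Points of $G$ are clearly fixed, and (4.5) shows that there are no other fixed points. □

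The next lemma says that one evaluation reveals only one new coordinate.

**Lemma 4.3.** *Let $1\le k\le n$. If $\|y-y^\circ\|_\infty\le\eta/2$, where $y^\circ$ does not depend on coordinates $k,\dots,n$, then $T_ny=T_ky$.*

*Proof.* The vector $P_{k-1}y^\circ$ does not depend on these coordinates. By Lemma 4.1, $P_{k-1}y$ is uniformly within $\eta/2$ of it, and therefore satisfies (4.3) for all $i\ge k$. Hence $P_{k-1}y\in C_n$, and $P_ny=P_ky=P_{k-1}y$.

The pair $(f,g)=S_{k-1}\cdots S_1P_{k-1}y^\circ$ also does not depend on coordinates $k,\dots,n$. Its image $(f',g')$ under $S_k$ is given by
$$(f'(A),g'(A))=\begin{cases}(\min\{f(A),g(A)+k\eta\},\ g(A)),&k\notin A,\\ (f(A),\ \max\{f(A)-k\eta,g(A)\}),&k\in A.\end{cases}$$
In both cases, $f'(A)\le g'(A)+k\eta=g'(A+i)+k\eta$ for $i>k$.

Shifts are nonexpansive in the supremum norm, so $S_k\cdots S_1P_ky$ is uniformly within $\eta/2$ of $(f',g')$. It therefore satisfies (4.4) for every $i>k$, and the remaining shifts do nothing. □

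Put $u=(a^{-1/p},0)$, so that $\|u\|=1$. Let $\hat y_\eta$ be the $L^2$ projection of $u$ onto $G$.

**Lemma 4.4.** *There is an absolute constant $c_1>0$ such that, for all sufficiently small $\eta$, every $y^\circ$ that does not depend on coordinates $N+1,\dots,n$ satisfies*
$$\|y^\circ-\hat y_\eta\|\ge c_1D_N^{\sigma_p}.$$

*Proof.* As $\eta\downarrow0$, the sets $G$ decrease to the set for $\eta=0$. Hence $\hat y_\eta\to\hat y_0$, and it suffices to treat $\eta=0$.

Let $\psi(x)=x/((1-\lambda)x+M)$ for $x\ge0$. We claim that
$$\hat y_0(A)=a^{-1/p}\big(\psi(|A|+1),\ \psi(|A|)\big).\tag{4.6}$$
Since $0<\psi'\le1/M$, this vector belongs to $C_n$. It satisfies (4.4) with equality. For $|A|=k$, give the constraint (4.4) indexed by $(A,i)$ the multiplier
$$\frac{a^{-1/p}\,\lambda a\mu(A)}{k+1+\lambda(n-k)}.$$
At the point $A$ of the first copy, the $n-k$ multipliers sum to $a\mu(A)a^{-1/p}(1-\psi(k+1))$. At a point $A'$ of the second copy, (4.2) shows that the $|A'|$ multipliers sum to $(1-a)\mu(A')a^{-1/p}\psi(|A'|)$. These are the optimality conditions for the projection of $u$, so (4.6) holds.

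Let $A$ have law $\mu$, and put $Y_0=|A\cap[N]|$ and $Y_1=|A|-Y_0$. Let $Y_2$ be a copy of $Y_1$ independent of $A$. Every function $g^\circ$ of $A\cap[N]$ satisfies
$$\mathbb E|\psi(|A|)-g^\circ|\ge\tfrac12\,\mathbb E|\psi(Y_0+Y_1)-\psi(Y_0+Y_2)|.\tag{4.7}$$
The variable $Z=Y_1-Y_2$ is a sum of $N$ independent symmetric variables with values in $\{0,\pm1\}$. Hence
$$v:=\mathbb EZ^2=2N\pi(1-\pi)\ge\nu/2\ge1/2,\qquad\mathbb EZ^4\le v+3v^2\le5v^2.$$
The Paley–Zygmund inequality gives $\mathbb P(|Z|\ge\sqrt\nu/2)\ge1/20$. Since $N\pi\le K$, Markov's inequality gives $\mathbb P(Y_0+Y_1+Y_2>120K)\le1/40$. On $[0,120K]$ we have $\psi'\ge2/(123^2K)$.

The right side of (4.7) is thus at least $c_2\sqrt\nu/K$, with $c_2>0$ absolute. Using only the second component of (4.6), we obtain
$$\|y^\circ-\hat y_0\|\ge c_2\Big(\frac{1-a}a\Big)^{1/p}\frac{\sqrt\nu}K=c_2\Big(\frac K\nu\Big)^{1/p}\frac{\sqrt\nu}K=c_2K^{-\sigma_p}.$$
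Take $c_1=c_2/2$. □

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $1<p<\infty$, let $\omega$ be a modulus, and let $N\in\mathbb N$. For every deterministic algorithm with $N$ evaluations, there is a nonexpansive mapping $T:L^p(0,1)\to L^p(0,1)$ that has a fixed point in the closed unit ball, satisfies (1.1) everywhere, and gives*
$$\|x_{N+1}-\hat x\|\ge c\,D_N^{\sigma_p}.$$

*Proof.* Fix $\eta\in(0,c_1D_N^{\sigma_p}]$ small enough for Lemma 4.4. Let $V_k$ be defined like $V$, with $[k]$ in place of $[n]$ and the same $a$ and $\pi$. Put $\Omega_k=V_k\times(0,1)$, and denote the last variable by $t$.

Identify $(0,1)$ with $\Omega_0$ by a measure isomorphism. Then $u$ is an element of $L^p(0,1)$. We refine this identification while the algorithm runs.

Suppose that $(0,1)$ is identified with $\Omega_{k-1}$ when the algorithm chooses $x_k$. Take a countably valued measurable function $y_k^\circ$ with $|x_k+u-y_k^\circ|\le\eta/2$ almost everywhere. The map
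$$t\mapsto(y_1^\circ(\cdot,t),\dots,y_k^\circ(\cdot,t))$$
has countably many level sets. Each level set $L$ of positive measure is a nonatomic standard measure space. It is therefore isomorphic, modulo null sets, to $\{0,1\}\times L$, where the first factor has weights $1-\pi$ and $\pi$.

Use this first factor as coordinate $k$. This identifies $\Omega_{k-1}$ with $\Omega_k$ in such a way that $y_1^\circ,\dots,y_k^\circ$ do not depend on the new coordinate. Answer the query with $T_k(x_k+u)-u$, where the rule of $T_k$ is applied on $V_k$ for each $t$.

When the algorithm returns $x_{N+1}$, choose $y^\circ_{N+1}$ in the same way. Then split off coordinates $N+1,\dots,n$ so that none of $y_1^\circ,\dots,y_{N+1}^\circ$ depends on them. In the final identification with $\Omega_n$, each $y_k^\circ$ is independent of coordinates $k,\dots,n$. Define
$$(Tx)(\cdot,t)=T_n\big(x(\cdot,t)+u\big)-u.$$
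By Lemma 4.3, this mapping agrees with all the answers given.

Integrating the estimates of Lemma 4.2 over $t$ shows that $T$ is nonexpansive and that
$$\operatorname{dist}(Tx,F(T))\le\min\{\|x-Tx\|/\lambda,\ D_N\}.$$
For $\lambda<1$ this gives (1.1) by (2.2), and for $\lambda=1$ the map is a retraction.

The fixed points are the functions $x$ with $x(\cdot,t)+u\in G$ for almost every $t$. They include the unit vector $-u$. Integrating (4.1) with $r=p$ shows that $\hat x=\hat y_\eta-u$ solves (1.2). Finally, Lemma 4.4, applied for each $t$, yields
$$\|x_{N+1}-\hat x\|\ge\|y^\circ_{N+1}-\hat y_\eta\|-\eta/2\ge\tfrac12c_1D_N^{\sigma_p}.\qquad\square$$

**Corollary 4.1.** *Let $1<p<\infty$. Consider the nonexpansive self-mappings of $L^p(0,1)$ that satisfy (1.1) and have a fixed point in the closed unit ball. Over this class, the least worst-case error of a deterministic algorithm with $N$ evaluations lies between $cD_N^{\sigma_p}$ and $C_pD_N^{\sigma_p}$. Algorithm 3.1 under Assumption 1 attains this order.*

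*In particular, the order is $N^{-\gamma\sigma_p}$ for $\omega(r)=\kappa r^\gamma$ with fixed $\kappa>0$ and $0<\gamma\le1$, and it is $N^{-\sigma_p}$ for retractions.*

*Proof.* Combine Theorems 3.1 and 4.1 with Lemma 2.3(3). Each iteration uses two evaluations, and $D_{\lfloor N/2\rfloor+1}\le2D_N$. □

**Remark 4.1.** For a retraction, one evaluation produces an exact fixed point. Approximating the sunny fixed point deterministically within $\epsilon$ nevertheless takes, in the worst case, on the order of $\epsilon^{-\max\{2,\,p/(p-1)\}}$ evaluations.

## 5. Applications to Accretive and Monotone Inclusions

For a set-valued operator $A$, write $J_A=(I+A)^{-1}$ and $\operatorname{zer}A=\{x:0\in Ax\}$. If $A$ is $m$-accretive, then $J_A$ is a nonexpansive self-mapping of $X$ with fixed point set $\operatorname{zer}A$.

**Corollary 5.1.** *Let $X$ be uniformly smooth, and let $A$ be $m$-accretive with a zero in the closed unit ball. Suppose that $\operatorname{dist}(y,\operatorname{zer}A)\le\omega(\|v\|)$ whenever $v\in Ay$ and $\|y\|\le7B$. Under Assumption 1, Algorithm 3.1 with $T=J_A$ satisfies $\|u_k-\hat x\|\le C\Phi_X(D_k)$, where $\hat x\in\operatorname{zer}A$ solves (1.2).*

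*Proof.* If $\|x\|\le5B$, then $\|Tx\|\le7B$ and $x-Tx\in A(Tx)$. Thus (1.1) holds, and Theorem 3.1 applies. □

We can also attach a rate to the three-operator method of [1]. In a Hilbert space, let $A_1,A_2$ be maximal monotone, let $A_3$ be $\beta$-cocoercive, and let $0<\tau<2\beta$. Davis and Yin [21] showed that
$$T=J_{\tau A_1}\circ(2J_{\tau A_2}-I-\tau A_3\circ J_{\tau A_2})+I-J_{\tau A_2}$$
is nonexpansive and that $J_{\tau A_2}(F(T))=\operatorname{zer}(A_1+A_2+A_3)$.

**Corollary 5.2.** *Suppose that this $T$ has a fixed point in the closed unit ball and satisfies (1.1) for $\|x\|\le5B$. Under Assumption 1, the points $J_{\tau A_2}u_k$ converge to the zero $J_{\tau A_2}P_{F(T)}(0)$ of $A_1+A_2+A_3$ with error at most $C\sqrt{D_k}$.*

*Proof.* Use Theorem 3.1, Lemma 2.3(3) and the nonexpansiveness of $J_{\tau A_2}$. □

## 6. Conclusion

Under an error bound, the worst-case order of the scheme of [1] in a uniformly smooth space is $\Phi_X(D_N)$, with mappings of subspaces allowed. Halpern's iteration already attains this order. Within Assumption 2, the inertial and Ishikawa-type steps can therefore improve only the constant in the worst case. In $L^p(0,1)$, the same order is optimal among all deterministic algorithms, even for mappings of the whole space.

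Two questions are not settled here. The first is whether randomization can help for mappings of the whole of $L^p(0,1)$, particularly when $p>2$. The second is for which other infinite-dimensional spaces $\Phi_X$ describes the best rate of arbitrary algorithms.
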